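# The exact worst-case makespan of minimum mean completion time schedules

Claude

*Autonomous unpublished manuscript*

On unrelated parallel machines, one matching computation finds a schedule of minimum mean completion time, but its makespan can exceed the optimal makespan $T^*$ by a logarithmic factor. We determine this factor exactly for every number of jobs. Give each finite sequence $(s_1,\dots,s_d)$ of positive integers the weight $\prod_h 1/(s_h(s_h+1))$, and let $\rho(n)=1+\frac12+\frac14+\frac16+\frac18+\cdots$ be the sum of the $n$ largest weights. Every minimum mean completion time schedule of $n$ jobs has makespan at most $\rho(n)T^*$, and equality can hold for every $n$. In particular, the bound $2T^*$ is valid if and only if $n\le4$. Asymptotically $\rho(n)=(\ln n)/H+O(1)$, where $H=2.04627\ldots$ is an entropy.

With $m$ machines and arbitrarily many jobs, the supremum of the ratio is $m$. When $m\le n$ and $m/\ln n\to\infty$, it is $(\ln m)/H+\frac14\ln(n/m)+o(\ln n)$. Finally, if the makespan is limited to $(1+x)T^*$, then the worst-case relative increase in the unweighted mean completion time is $\Theta(e^{-Hx})$ as $x\to\infty$.

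*Key words:* Scheduling unrelated parallel machines, mean completion time, makespan, worst-case analysis, apportionment, Tunstall trees.

## 1. Introduction

We are given $n$ jobs, all available at time 0, and $m$ unrelated parallel machines. Job $j$ must run without interruption on one machine, and needs $p_{ij}>0$ time units if that machine is $i$. Let $T^*$ be the minimum makespan and $M^*$ the minimum mean completion time. A schedule with mean completion time $M^*$ is called *flowtime-optimal*. Horn [6] and Bruno, Coffman and Sethi [3] showed how to find one by minimum-cost bipartite matching.

Shmoys and Tardos [12] combined this matching with their rounding method for the generalized assignment problem. Their algorithm matches the mean completion time of any target schedule while at most doubling its makespan. They asked whether a flowtime-optimal schedule always has makespan at most $2T^*$, as it does on identical machines. A note added in proof reports a counterexample of Rote and a lower bound of $\log n/\log\log n$ by Hurkens. A lower bound of $\Omega(\log n)$ is attributed to a manuscript of Hurkens and Coster [7], which we have not seen; see [13].

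Stein and Wein [13] introduced a truncation argument for optimizing both criteria at once, from which an $O(\log n)$ upper bound readily follows. Aslam, Rasala, Stein and Young [1] refined it to obtain a schedule with makespan at most $(1+x)T^*$ and mean completion time at most $(1+1/(e^x-1))M^*$. They state this for $x\le1$, but the argument applies to all $x>0$, and to a wide class of models. A related line of work compares flowtime-optimal schedules on identical machines with one another [4, 11].

These results give the order of the worst-case ratio. We ask for its exact value, and for the instances that attain it. Let
$$\pi_s=\frac1{s(s+1)},\quad s=1,2,\dots,\qquad H=\sum_{s\ge1}\pi_s\ln\frac1{\pi_s}=2.04627\ldots .$$
A *word* is a finite, possibly empty, sequence $w=(s_1,\dots,s_d)$ of positive integers, and its *weight* is $\pi(w)=\pi_{s_1}\cdots\pi_{s_d}$. Let $\rho(n)$ be the largest total weight of $n$ distinct words. The first values are
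$$1,\quad \tfrac32,\quad \tfrac74,\quad \tfrac{23}{12},\quad \tfrac{49}{24},\quad \tfrac{17}{8}.$$

We prove in Section 2 that the worst-case ratio for $n$ jobs is exactly $\rho(n)$. Thus the smallest counterexample to the bound $2T^*$ has five jobs. The extremal instances are built on the parsing trees of Tunstall's variable-to-fixed length codes [14], for a source with letter probabilities $\pi_s$. This explains the entropy in the estimate $\rho(n)=(\ln n)/H+O(1)$.

The proof allows jobs to be rejected at a penalty, as in [5], and gives each job a value from the dual of the resulting matching problem. The difficulty is that a schedule of minimum makespan may put many jobs on one machine. We show that the load of this machine, as described by the dual values, can be shared among those jobs so that each behaves as if it had a machine to itself. The sharing rule is Jefferson's method of apportionment [2]. It turns an arbitrary instance into a forest without any loss.

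Section 3 treats the dependence on the number of machines. Section 4 shows that, for unweighted jobs on unrelated machines, the decay $e^{-x}$ in the bound of [1] improves to $e^{-Hx}$, and that this exponent is optimal. There our upper and lower bounds differ by a constant factor, and the upper bound improves on [1] for $x\ge4.4$.

## 2. The main result

**Theorem 2.1.** *Every flowtime-optimal schedule of $n$ jobs has makespan at most $\rho(n)T^*$. For every $n$, there is an instance with $n$ jobs and $n$ machines in which some flowtime-optimal schedule attains this bound. For every $\varepsilon>0$, there is an instance of the same size in which all flowtime-optimal schedules have makespan at least $(\rho(n)-\varepsilon)T^*$.*

Fix a penalty $\lambda>0$. A schedule of a subset of the jobs is *$\lambda$-optimal* if it minimizes, over all subsets and schedules, the total completion time plus $\lambda$ times the number of rejected jobs. Call the $s$th position from the end on machine $i$ *slot* $(i,s)$. A job $j$ in this slot contributes $sp_{ij}$ to the total completion time. The $\lambda$-optimal schedules are therefore the optimal integer solutions of the following linear program, in which $s$ ranges over $1,\dots,n+1$:
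$$\begin{aligned}
\min\ &\sum_{i,j,s}sp_{ij}x^s_{ij}+\lambda\sum_jz_j\\
\text{subject to }&\sum_{i,s}x^s_{ij}+z_j=1\quad\text{for all } j,\\
&\sum_jx^s_{ij}\le1\quad\text{for all } i,s,\qquad x,z\ge0 .
\end{aligned}$$
This is a bipartite matching program, so it has an integer optimum. Its dual maximizes $\sum_jv_j-\sum_{i,s}u_{is}$ subject to
$$v_j\le sp_{ij}+u_{is},\qquad v_j\le\lambda,\qquad u_{is}\ge0. \tag{1}$$
The complementary slackness conditions are:

- $v_j=sp_{ij}+u_{is}$ if job $j$ occupies slot $(i,s)$;
- $v_j=\lambda$ if job $j$ is rejected;
- $u_{is}=0$ if slot $(i,s)$ is empty.

Fix a $\lambda$-optimal schedule $S$ and an optimal dual solution. We call $v_j$ the *value* of job $j$. All values lie in $(0,\lambda]$. Let $A_i$ be the multiset of values of the jobs that $S$ puts on machine $i$. Let $N(t)$ be the number of jobs, rejected or not, with value greater than $t$.

For any finite multiset $A$ of positive numbers, write its elements as $a_1\ge a_2\ge\cdots$. Put $a_0=\infty$, and $a_s=0$ for $s>|A|$. For $t,v\ge0$, define
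$$N_A(t)=|\{s\ge1:a_s>t\}|,\qquad U_s(A)=s\sum_{r\ge s}\pi_ra_r,\qquad g_A(v)=\int_0^v\frac{dt}{1+N_A(t)} .$$
Since $\sum_{r\ge s}\pi_r=1/s$, the integrand equals $\sum_{r:a_r\le t}\pi_r$, and $(v-U_s(A))/s=\sum_{r\ge s}\pi_r(v-a_r)$. Hence
$$g_A(v)=\sum_{r\ge1}\pi_r\max\{v-a_r,0\}=\max_{s\ge1}\frac{v-U_s(A)}s . \tag{2}$$
The maximum is attained at every $s$ with $a_s\le v\le a_{s-1}$, and there is such an $s\le|A|+1$.

**Lemma 2.2.** *For every machine $i$ and job $j$, we have $p_{ij}\ge g_{A_i}(v_j)$.*

**Proof.** Fix $i$ and write $u_s=u_{is}$. For $s\le|A_i|$, let $p_s$ and $a_s$ be the processing time and value of the job in slot $(i,s)$. Optimality gives $p_s\ge p_{s+1}$ for $s<|A_i|$. Thus $a_{s+1}\le sp_{s+1}+u_s\le sp_s+u_s=a_s$, and the values are indexed in nonincreasing order.

Applying (1) to the job in slot $s$ and to slot $s+1$ gives $sp_s+u_s\le(s+1)p_s+u_{s+1}$, that is,
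$$u_s\le p_s+u_{s+1}. \tag{3}$$
Substituting $p_s=(a_s-u_s)/s$, we obtain
$$\frac{u_s}s\le\pi_sa_s+\frac{u_{s+1}}{s+1}.$$
Slot $|A_i|+1$ is empty, so its dual variable is 0. It follows that $u_s\le U_s(A_i)$ for $s\le|A_i|+1$. For these $s$, (1) gives $p_{ij}\ge(v_j-U_s(A_i))/s$, and (2) completes the proof. □

The next lemma is the apportionment step.

**Lemma 2.3.** *Let $b_1,\dots,b_d>0$, where $d\ge1$, satisfy $\sum_hg_A(b_h)\le T$. Then $A$ can be partitioned into multisets $B_1,\dots,B_d$, some possibly empty, such that $g_{B_h}(b_h)\le T$ for every $h$.*

**Proof.** Put $q_h=g_A(b_h)/T$, so that $q_h>0$ and $\sum_hq_h\le1$. List all pairs $(h,r)$, where $1\le h\le d$ and $r=1,2,\dots$, in nondecreasing order of $r/q_h$. The rank $\ell(h,r)$ of a pair in this list satisfies
$$\ell(h,r)\le\sum_{h'}\left\lfloor \frac{rq_{h'}}{q_h}\right\rfloor\le\frac r{q_h}.$$
Put $a_{\ell(h,r)}$ into $B_h$ whenever $\ell(h,r)\le|A|$. With the convention of padding by zeros, the $r$th largest element of $B_h$ is then $a_{\ell(h,r)}$ for every $r$.

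Fix $h$ and $t\ge0$, and let $r=1+N_{B_h}(t)$. Then $a_{\ell(h,r)}\le t$, and so $1+N_A(t)\le\ell(h,r)\le r/q_h$. Equivalently,
$$\frac1{1+N_{B_h}(t)}\le\frac1{q_h}\cdot\frac1{1+N_A(t)}.$$
Integrating from 0 to $b_h$ gives $g_{B_h}(b_h)\le g_A(b_h)/q_h=T$. □

**Lemma 2.4.** *Suppose that some schedule of all the jobs has makespan at most $T$, and that $S$ rejects $k\ge1$ jobs. Then, for $0\le t<\lambda$,*
$$\lambda-t\le\rho(\lfloor N(t)/k\rfloor)\,T .$$

**Proof.** Let $\sigma$ be an assignment of all the jobs to machines with loads at most $T$. By Lemma 2.2, $\sum_{j:\sigma(j)=i}g_{A_i}(v_j)\le T$ for every $i$. Apply Lemma 2.3 to each machine $i$ used by $\sigma$. This distributes the jobs that $S$ puts on $i$ among the jobs that $\sigma$ puts on $i$.

Call the jobs received by $j$ its *children*. Order them so that their values are $c_1\ge c_2\ge\cdots$, padded by zeros. Lemma 2.3 and (2) give $\sum_s\pi_s(v_j-c_s)\le T$. Since $\sum_s\pi_s=1$,
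$$v_j-t\le T+\sum_{s:c_s>t}\pi_s(c_s-t). \tag{4}$$

Consider the directed graph on the $N(t)$ jobs of value greater than $t$, with arcs from parents to children. Every job has at most one parent, and a rejected job has none. Hence the jobs reachable from the $k$ rejected jobs form $k$ disjoint rooted trees. One of these trees has at most $\lfloor N(t)/k\rfloor$ nodes.

Label its root by the empty word, and label the $s$th child of the node $w$ by the word $ws$. The labels are distinct and the root has value $\lambda$. Applying (4) from the leaves to the root gives
$$\lambda-t\le T\sum_w\pi(w)\le\rho(\lfloor N(t)/k\rfloor)\,T,$$
where the sum is over the labels. □

All of our lower bounds come from the following converse of Lemma 2.2, in which the values are chosen first and determine the processing times.

**Lemma 2.5.** *Let jobs be given values $v_j\in(0,\lambda]$, and let one job, the* root, *have value $\lambda$. Let $\varphi$ assign the other jobs to machines, and let $A_i$ be the multiset of values that $\varphi$ puts on machine $i$. Suppose that an assignment $\sigma$ of all the jobs satisfies $\sum_{j:\sigma(j)=i}g_{A_i}(v_j)\le T$ for every $i$. Then:*

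(i) *The instance $p_{ij}=g_{A_i}(v_j)$ has $T^*\le T$, and has a flowtime-optimal schedule in which the root is last on its machine and finishes at time $\lambda$.*

(ii) *For every $\varepsilon>0$, some instance of the same size has $T^*\le(1+\varepsilon)T$, and all of its flowtime-optimal schedules have makespan at least $\lambda$.*

**Proof.** The assignment $\sigma$ shows that $T^*\le T$. Put $u_{is}=U_s(A_i)$. By (2), the pair $(u,v)$ satisfies (1). For the job with the $s$th largest value in $A_i$, the first constraint in (1) is tight in both slots $(i,s)$ and $(i,s+1)$. For the root it is tight in slot $(i,1)$ of every machine.

On each machine $i$, put the job with the $s$th largest value in slot $s$. Then choose one machine $i$, move each of its jobs from slot $s$ to slot $s+1$, and put the root in slot 1. All slots with a positive dual variable are occupied, so complementary slackness holds. The schedule is thus $\lambda$-optimal. As it rejects no job, it is flowtime-optimal.

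On the chosen machine, the root takes time $\lambda-u_{i1}$. The job in slot $s+1$ is tight in two consecutive slots, and so takes time $u_{is}-u_{i,s+1}$. These times sum to $\lambda$, which proves (i).

For (ii), multiply $p_{ij}$ by $1+\varepsilon$ for every pair $(i,j)$ that this schedule does not use. Its total completion time is unchanged, while that of every schedule with a different assignment increases. □

**Proof of Theorem 2.1.** Take a flowtime-optimal schedule, and let $\lambda>0$ be smaller than its makespan. Rejecting the job that finishes last reduces the total completion time by more than $\lambda$. Hence every $\lambda$-optimal schedule rejects at least one job, and Lemma 2.4 with $t=0$ gives $\lambda\le\rho(n)T^*$. Letting $\lambda$ tend to the makespan proves the upper bound.

For the lower bound, let $W$ be a set of $n$ words of largest weight. If $ws\in W$, then $w\in W$ and $wr\in W$ for all $r<s$, since these words are strictly heavier. Create one job and one machine for each $w\in W$, and let the empty word be the root. For every word $w$, define
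$$v_w=\sum_{z:\,wz\in W}\pi(z).$$
Then $v_w=0$ for $w\notin W$, and $v_w=1+\sum_s\pi_sv_{ws}$ for $w\in W$. The root has value $\rho(n)$.

If $\pi(w)>\pi(w')$, then $w'z\in W$ implies $wz\in W$, and so $v_w\ge v_{w'}$. Thus the root has the largest value, and $v_w\ge v_{w1}\ge v_{w2}\ge\cdots$ for every $w$. Put $\varphi(ws)=w$ and $\sigma(w)=w$. By (2),
$$g_{A_w}(v_w)=\sum_s\pi_s(v_w-v_{ws})=1\qquad\text{for all } w\in W.$$
Lemma 2.5, with $T=1$ and $\lambda=\rho(n)$, gives both remaining claims. □

For $n=5$, the words are $\emptyset,(1),(1,1),(2),(1,1,1)$. Multiply all times by 24, and forbid the pairs used by neither $\varphi$ nor $\sigma$. With machines as rows, we obtain
$$(p_{ij})=\begin{bmatrix}24&17&\infty&8&\infty\\ \infty&24&18&\infty&\infty\\ \infty&\infty&24&\infty&12\\ \infty&\infty&\infty&24&\infty\\ \infty&\infty&\infty&\infty&24\end{bmatrix}.$$
The diagonal has makespan 24. Putting each job on its fastest machine attains the minimum total completion time, 112, with makespan 49.

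**Corollary 2.6.** *For all $n\ge1$, we have $\ln n\le H\rho(n)\le\ln(3n)+2$. Hence the worst-case ratio lies between $(\ln n)/H$ and $(\ln n)/H+1.52$.*

**Proof.** Let $W$ be as above. For $w\in W$, let $d_w$ be the least $s$ with $ws\notin W$, so that $\sum_wd_w=2n-1$. Put $F=\{ws:w\in W,\ s\ge d_w\}$.

We use a standard identity for parsing trees (cf. [9]). Start from the set containing only the empty word. For each $w\in W$ in order of nonincreasing weight, replace $w$ by $w1,w2,\dots$. Each step preserves the total weight and adds $H\pi(w)$ to the entropy. The final set is $F$, so
$$\sum_{f\in F}\pi(f)=1,\qquad\sum_{f\in F}\pi(f)\ln\frac1{\pi(f)}=H\rho(n). \tag{5}$$

The words $ws$ with $s\ge d_w$ have total weight $\mu_w=\pi(w)/d_w$. Each $\mu_w$ is at least the weight of some word in $W$: take $w$ itself if $d_w=1$, and its last child in $W$ otherwise. Since $\sum_w\mu_w=1$, some word in $W$ has weight at most $1/n$. So does every word in $F$, and (5) gives the lower bound.

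For the upper bound, summation by parts and $\ln\frac{s+1}{s-1}\le\frac2{s-1}$ give
$$\sum_{s\ge d}\pi_s\ln\frac1{\pi_s}=\frac{\ln(d(d+1))}d+\sum_{s>d}\frac1s\ln\frac{s+1}{s-1}\le\frac{\ln(d(d+1))+2}d .$$
Grouping the terms of (5) by $w$ and using the concavity of the logarithm, we get
$$H\rho(n)\le\sum_{w\in W}\mu_w\left(\ln\frac{d_w+1}{\mu_w}+2\right)\le\ln\sum_{w\in W}(d_w+1)+2\le\ln(3n)+2.\qquad\square$$

## 3. Limiting the number of machines

The extremal instances of Section 2 have as many machines as jobs. Let $\rho(n,m)$ be the supremum of the ratio of makespan to $T^*$, over all flowtime-optimal schedules of instances with at most $n$ jobs and at most $m$ machines. Theorem 2.1 shows that $\rho(n,m)=\rho(n)$ for $m\ge n$.

We first fix $m$. The answer is the same as the bound that Ibarra and Kim [8] obtained for greedy heuristics.

**Theorem 3.1.** *For every $m$, $\sup_n\rho(n,m)=m$.*

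**Proof.** We show by induction on the number of jobs that a flowtime-optimal schedule has makespan at most $\sum_j\min_ip_{ij}$, which is at most $mT^*$. Let $j$ finish last, and let $\Delta$ be the decrease in the minimum total completion time when $j$ is deleted from the instance. The makespan is at most $\Delta$. Appending $j$, on its fastest machine, to a flowtime-optimal schedule of the other jobs shows that $\Delta$ is at most the makespan of that schedule plus $\min_ip_{ij}$. This completes the induction.

For the lower bound, use Lemma 2.5 with a root of value $m$. Let $K$ be a positive integer, and put $K_i=K^{2(m-i)}$. On machine $i$, let $\varphi$ put $KK_i$ jobs of value $i$ and, if $i>1$, also $K^2K_i$ jobs of value $i-1$. Including the root, there are $(K+1)K_i$ jobs of value $i$. Let $\sigma$ put them all on machine $i$. Its load is at most
$$(K+1)K_i\left(\frac{i-1}{K^2K_i}+\frac1{KK_i}\right),$$
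which tends to 1 as $K\to\infty$. □

These instances have exponentially many jobs. When $m$ grows faster than $\ln n$, a second constant appears beside $H$.

**Theorem 3.2.** *If $n\to\infty$, $m\le n$ and $m/\ln n\to\infty$, then*
$$\rho(n,m)=\frac{\ln m}H+\frac{\ln(n/m)}4+o(\ln n).$$

**Proof.** *Upper bound.* Scale so that $T^*=1$, and let $\sigma$ be an assignment with loads at most 1. Let $\lambda>0$ be smaller than the makespan of a flowtime-optimal schedule. In the notation of Section 2, $S$ rejects at least one job. Fix $0<\gamma\le1$, and put
$$Q=\lceil4m/\gamma\rceil,\qquad\theta=\lambda-\rho(Q),\qquad c=\frac4{1+\gamma}.$$
We claim that
$$\theta\le\frac1c\ln\frac{8n}{\gamma m}. \tag{6}$$
Since $m\le n$, we may assume that $\theta>0$. As $\rho$ is strictly increasing, Lemma 2.4 gives $N(\theta)\ge Q$.

Put $\bar v_j=\min\{v_j,\theta\}$, $y_j=e^{c\bar v_j/2}$ and $Y=e^{c\theta/2}$. For $i=\sigma(j)$, the Cauchy–Schwarz inequality and Lemma 2.2 give
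$$\frac4{c^2}(y_j-1)^2=\left(\int_0^{\bar v_j}e^{ct/2}dt\right)^2\le p_{ij}\int_0^\theta(1+N_{A_i}(t))e^{ct}dt .$$
Sum over $j$. The loads of $\sigma$ are at most 1, and $\sum_iN_{A_i}(t)\le N(t)$, so
$$\frac4{c^2}\sum_j(y_j-1)^2\le\int_0^\theta(m+N(t))e^{ct}dt\le\frac1c\Big(mY^2+\sum_jy_j^2\Big).$$
For $y\ge0$, we have $(1+\gamma)(y-1)^2-y^2\ge\gamma y^2-4y\ge\gamma y^2/2-8/\gamma$. Therefore
$$\frac\gamma2\sum_jy_j^2\le mY^2+\frac{8n}\gamma .$$
At least $Q$ jobs have $y_j=Y$, so the left side is at least $2mY^2$. Hence $Y^2\le8n/(\gamma m)$, which is (6). Taking $\gamma=1/\ln n$ and applying Corollary 2.6, we obtain
$$\lambda=\rho(Q)+\theta\le\frac{\ln m}H+\frac{\ln(n/m)}4+O(\ln\ln n).$$

*Lower bound.* Fix $0<\varepsilon<1$. The implicit constants below depend only on $\varepsilon$. For $\delta>0$, put
$$\alpha=e^{2\delta},\qquad\beta=\alpha^{2+\varepsilon},\qquad\eta=1-\frac{\alpha(\beta-1)}{2(\beta-\alpha)} .$$
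As $\delta\to0$, the fraction tends to $(2+\varepsilon)/(2+2\varepsilon)<1$. We can therefore fix $\delta$ so that $\eta>0$. Let $h_d=\alpha^{d+1}/2$ for $d\ge0$, and $h_{-1}=0$. Summing geometric series gives
$$\sum_{d\ge0}\frac\delta{h_d}=\frac{2\delta}{\alpha-1}\le1,\qquad\sum_{d\ge0}\beta^{-d}(h_d-h_{d-1})=1-\eta. \tag{7}$$

For an integer $L\ge1$, we construct an input to Lemma 2.5 with two groups of machines.

For the first group, take the values and assignments from the proof of Theorem 2.1 with $\lfloor m/2\rfloor$ words, and add $L\delta$ to each value. On each of these machines, let $\varphi$ also put $K=\lceil L\delta/\varepsilon\rceil$ new jobs of value $L\delta$. Under $\sigma$, machine $w$ still receives only job $w$. Splitting the integral that defines $g_{A_w}$ at $L\delta$ shows that this job takes time at most $L\delta/K+1\le1+\varepsilon$.

The second group consists of machines $\ell=1,\dots,L$. Put
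$$D_\ell=\beta^{L-\ell}(mK+L)/\eta .$$
On machine $\ell$, let $\varphi$ put new jobs with values in $\{\delta,2\delta,\dots,\ell\delta\}$, so that exactly $\lfloor D_\ell h_d\rfloor$ of them have value at least $(\ell-d)\delta$, for $d=0,\dots,\ell-1$. Let $\sigma$ send every job of value $\ell\delta$ to machine $\ell$. By (7), each such job takes time
$$g_{A_\ell}(\ell\delta)\le\sum_{d\ge0}\frac\delta{D_\ell h_d}\le\frac1{D_\ell}.$$
Under $\varphi$, machine $\ell+d$ holds at most $D_{\ell+d}(h_d-h_{d-1})+1$ jobs of value $\ell\delta$, and the first group holds at most $mK$. By (7), there are at most
$$mK+L+(1-\eta)D_\ell\le D_\ell$$
such jobs in all. The load of machine $\ell$ under $\sigma$ is therefore at most 1.

Lemma 2.5 now gives an instance with ratio at least
$$\frac{\rho(\lfloor m/2\rfloor)+L\delta}{1+\varepsilon}. \tag{8}$$
It has $\lfloor m/2\rfloor+L$ machines and at most $m+\sum_\ell D_\ell\le CmL\beta^L$ jobs, for a constant $C\ge1$.

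Choose the largest integer $L\ge0$ with $CmL\beta^L\le n$. If $L=0$, use the instance of Theorem 2.1 with $\lfloor m/2\rfloor$ jobs, which also achieves (8). Since $L=O(\ln n)$, at most $m$ machines are used once $n$ is large. The maximality of $L$ and the equation $\ln\beta=(4+2\varepsilon)\delta$ give
$$L\delta\ge\frac{\ln(n/m)}{4+2\varepsilon}-O(\ln\ln n).$$
Substitute this into (8) and apply Corollary 2.6. As $\varepsilon$ was arbitrary, the theorem follows. □

By Lemma 2.5(ii), both theorems remain true if the flowtime-optimal schedule of smallest makespan is chosen in every instance.

## 4. Trading mean completion time for makespan

We now limit the makespan to $(1+x)T^*$ and ask how much mean completion time must be given up. As in [1, 13], we keep a short partial schedule and append the remaining jobs. The partial schedule is chosen by a penalty, so that Lemma 2.4 bounds the number of jobs appended.

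**Theorem 4.1.** *Let $x>0$. Every instance has a schedule with makespan at most $(1+x)T^*$ and mean completion time at most*
$$\left(1+\frac{91}{e^{Hx}-1}\right)M^* .$$
*In some instance, every schedule with makespan at most $(1+x)T^*$ has mean completion time at least $(1+e^{-Hx}/61)M^*$.*

**Proof.** We prove the upper bound with any $T\ge T^*$ in place of $T^*$. Put $\lambda=xT$ and $Z^*=nM^*$. Let $S$ be a $\lambda$-optimal schedule, with total completion time $Z$ and with $k$ rejected jobs. Then $Z+k\lambda\le Z^*$. The makespan of $S$ is at most $\lambda$, since otherwise it would pay to reject the job that finishes last.

Append the rejected jobs to $S$, each on the machine that it uses in a fixed schedule of makespan at most $T$. They all finish by time $\lambda+T=(1+x)T$. The total completion time is at most
$$Z+k(\lambda+T)\le Z^*+kT.$$
It remains to bound $kT$ when $k\ge1$.

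By (3), the dual variable of an occupied slot is at most the completion time $C_j$ of its job. Thus $v_j\le sp_{ij}+C_j$ for the job in slot $(i,s)$, and
$$\sum_jv_j\le2Z+k\lambda\le2Z^*.$$
On the other hand, Lemma 2.4 and Corollary 2.6 give $N(t)\ge ke^{H(\lambda-t)/T}/(3e^2)$ for $0\le t<\lambda$. Hence
$$\sum_jv_j=\int_0^\lambda N(t)\,dt\ge\frac{kT(e^{Hx}-1)}{3e^2H}.$$
Since $6e^2H<91$, we conclude that $kT\le91Z^*/(e^{Hx}-1)$.

For the lower bound, let $n=\lfloor e^{H(x+2)}\rfloor+1$. Then $n\le61e^{Hx}$, and $\rho(n)>x+2$ by Corollary 2.6. Take the $n$-job instance attaining equality in Theorem 2.1, and let $Z_0$ be its minimum total completion time. Each job takes unit time on its own machine, so $Z_0\le n$.

Add a machine on which every job takes time $\rho(n)-1>1+x$. In the new instance $T^*\le1$. A schedule with makespan at most $(1+x)T^*$ cannot use the new machine, and so has total completion time at least $Z_0$. However, moving the root to the new machine in the schedule of Lemma 2.5(i) gives total completion time $Z_0-1$. The ratio is at least $Z_0/(Z_0-1)\ge1+1/n$. □

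**Corollary 4.2.** *Given rational data, $x>0$ and $T\ge T^*$, one can find in polynomial time a schedule with makespan at most $(2+x)T$ and mean completion time at most $(1+182/(e^{Hx}-1))M^*$.*

**Proof.** Compute $S$ by minimum-cost matching. Append the rejected jobs according to a schedule of makespan at most $2T$, found by the 2-approximation algorithm of Lenstra, Shmoys and Tardos [10]. The makespan is at most $\lambda+2T$ and the total completion time is at most $Z^*+2kT$. The bound on $kT$ is unchanged, because it uses only the existence of a schedule of makespan at most $T$. □
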